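# Noise Injection: Sharp Tail Bounds from a Single Rotation

Claude

*Autonomous unpublished manuscript*

A network trained with gaussian input noise minimizes a random cost. Grandvalet, Canu, and Boucheron (1997) bounded the fluctuations of this cost through the gaussian concentration theorem, with its optimal constant. The usual proofs of that theorem either differentiate along a gaussian interpolation or start from a stronger functional inequality. This article gives a proof that does neither. We compare the exponential moment of a Lipschitz function with that of its even part. Rotating two independent gaussian vectors by 45 degrees turns this comparison into an inequality for pairs of functions, and two substitutions in that inequality give the theorem. No gradient, smoothing, or integration by parts is needed. The tail bounds for noise injection follow at full strength.

## 1 Introduction

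Let $(\mathbf{x}^i,y^i)\in\mathbb{R}^d\times\mathbb{R}$, $1\le i\le \ell$, be a fixed training sample, and let $\mathcal{F}$ be a class of real functions on $\mathbb{R}^d$, such as those computed by a network of given architecture. Under noise injection (NI), each input is presented $m$ times with fresh perturbations, and the learner minimizes

$$C_m(f)=\frac{1}{m\ell}\sum_{k=1}^{m}\sum_{i=1}^{\ell}\left(f(\mathbf{x}^i+\boldsymbol{\eta}^{k,i})-y^i\right)^2. \tag{1.1}$$

Here the $\boldsymbol{\eta}^{k,i}$ are independent centered gaussian vectors with covariance $t\mathbf{I}$, $t>0$. This random cost stands in for its mean,

$$C_{NI}(f)=\mathbb{E}_{\boldsymbol{\eta}}\,C_m(f). \tag{1.2}$$

How far can $C_m$ stray from $C_{NI}$, and what is lost by minimizing one in place of the other?

Grandvalet et al. (1997) answer with three exponential bounds, their observations 3.1 to 3.3. All three rest on the only theorem stated in their article, theorem 3.1, which they quote without proof. It is the concentration inequality of Tsirelson, Ibragimov, and Sudakov (1976), and it contains the whole difficulty. We prove that theorem and the three bounds. Their study of Taylor expansions is independent of these results and is not revisited.

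Several proofs of the theorem are known. The original one uses stochastic calculus. Others use a semigroup or the logarithmic Sobolev inequality (see Ledoux, 2001), or the Prékopa–Leindler inequality (Maurey, 1991; Bobkov & Ledoux, 2000). The simplest we know rests on a covariance representation (Bobkov, Götze, & Houdré, 2001). It is the route taken in the elementary account of Houdré (2024) and in the recent text of Bandeira, Singer, and Strohmer (2026). The argument of Maurey and Pisier (Pisier, 1986), which integrates the gradient along a rotation, is also short, but it gives $2/\pi^2$ instead of $1/2$ in the exponent.

The proof below uses one fixed rotation and no derivative. We start from a rough bound that depends on the dimension (section 2.1) and an inequality for pairs of functions (section 2.2). One substitution in this inequality removes the dimension, and another gives the theorem (section 2.3). After a comparison with earlier arguments (section 2.4), we return to NI (section 3).

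## 2 Gaussian Concentration

In this section, $X$ and $Y$ are independent standard gaussian vectors in $\mathbb{R}^n$, and $n\ge1$ is fixed. A function $f$ is $L$-Lipschitz if $|f(x)-f(x')|\le L|x-x'|$ for the Euclidean norm. For such a function we write

$$\Lambda(f)=\log\mathbb{E}\,e^{f(X)},$$

which is finite because $f$ grows at most linearly.

**Theorem 2.1 (Tsirelson, Ibragimov, & Sudakov, 1976).** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be $L$-Lipschitz, with $L>0$. Then*

$$\Lambda(f)\le \mathbb{E}f(X)+\frac{L^2}{2}, \tag{2.1}$$

*and for every $r>0$,*

$$\mathbb{P}\{f(X)-\mathbb{E}f(X)>r\}\le e^{-r^2/(2L^2)},\qquad 
\mathbb{P}\{|f(X)-\mathbb{E}f(X)|>r\}\le 2e^{-r^2/(2L^2)}. \tag{2.2}$$

**2.1 Comparison with the Even Part.** Let $f^\circ(x)=\frac12\big(f(x)+f(-x)\big)$ be the even part of $f$. For $L\ge 0$, define

$$c(L)=\sup\left\{\Lambda(f)-\Lambda(f^\circ)\ :\ f \text{ is $L$-Lipschitz on } \mathbb{R}^n\right\}.$$

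**Observation 2.1.** $c(L)\le L^2/2+2nL$.

*Proof.* Adding a constant to $f$ does not change $\Lambda(f)-\Lambda(f^\circ)$, so assume $f(0)=0$. Then $|f(x)|$ and $|f^\circ(x)|$ are at most $L|x|$. By Jensen's inequality,

$$-\Lambda(f^\circ)\le L\,\mathbb{E}|X|\le L\sqrt n .$$

Next, use $2|x|\le (1+L)+|x|^2/(1+L)$ and the gaussian integral $\mathbb{E}\,e^{s|X|^2/2}=(1-s)^{-n/2}$ at $s=L/(1+L)$:

$$\Lambda(f)\le\log \mathbb{E}\,e^{L|X|}\le \frac{L(1+L)}{2}+\frac n2\log(1+L)\le\frac{L^2}{2}+nL .$$

Adding the two bounds proves the claim. ∎

**2.2 The Rotation.** The map $(x,y)\mapsto\big((y+x)/\sqrt2,\,(y-x)/\sqrt2\big)$ is orthogonal. Hence $(Y+X)/\sqrt2$ and $(Y-X)/\sqrt2$ are again independent standard gaussian vectors.

**Observation 2.2.** If $f$ is $a$-Lipschitz and $g$ is $b$-Lipschitz, then

$$\Lambda(f)+\Lambda(g)\le 2\Lambda\!\left(\frac{f+g}{2}\right)+c\!\left(\frac{a+b}{\sqrt2}\right). \tag{2.3}$$

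*Proof.* Fix $y$. The function

$$h_y(x)=f\!\left(\frac{y+x}{\sqrt2}\right)+g\!\left(\frac{y-x}{\sqrt2}\right)$$

is $(a+b)/\sqrt2$-Lipschitz. Replacing $x$ by $-x$ exchanges the two arguments, so with $k=(f+g)/2$ its even part is

$$h_y^\circ(x)=k\!\left(\frac{y+x}{\sqrt2}\right)+k\!\left(\frac{y-x}{\sqrt2}\right).$$

By the definition of $c$,

$$\mathbb{E}\,e^{h_y(X)}\le e^{c((a+b)/\sqrt2)}\;\mathbb{E}\,e^{h_y^\circ(X)} .$$

Integrate in $y$ against the law of $Y$. By independence of the rotated vectors, the left expectation becomes $e^{\Lambda(f)+\Lambda(g)}$ and the right one becomes $e^{2\Lambda(k)}$. ∎

**2.3 Two Substitutions.**

*Proof of theorem 2.1.* First take $g(x)=f(-x)$ in equation 2.3, with $a=b=L$. Then $\Lambda(g)=\Lambda(f)$ and $(f+g)/2=f^\circ$, so taking the supremum over $f$ gives

$$2c(L)\le c(\sqrt2\,L).$$

Iterate this $j$ times and apply observation 2.1:

$$c(L)\le 2^{-j}c(2^{j/2}L)\le \frac{L^2}{2}+\frac{2nL}{2^{j/2}} .$$

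Letting $j\to\infty$ shows that $c(L)\le L^2/2$ for every $L$.

Now take $g=0$ in equation 2.3, with $a=L$ and $b=0$:

$$\Lambda(f)\le 2\Lambda(f/2)+\frac{L^2}{4}. \tag{2.4}$$

Applying this in turn to $f,f/2,f/4,\dots$, which are Lipschitz with constants $L,L/2,L/4,\dots$, gives

$$\Lambda(f)\le 2^{j}\Lambda(2^{-j}f)+L^2\left(\frac14+\frac18+\dots+\frac1{2^{j+1}}\right).$$

The last sum is less than $1/2$. Since $\log v\le v-1$ and $e^u-1\le u+u^2e^{|u|}$, we also have

$$2^{j}\Lambda(2^{-j}f)\le \mathbb{E}f(X)+2^{-j}\,\mathbb{E}\left[f(X)^2e^{|f(X)|}\right],$$

where the last expectation is finite. Letting $j\to\infty$ proves equation 2.1.

Finally, apply equation 2.1 to $\lambda f$ with $\lambda=r/L^2$. By Markov's inequality,

$$\mathbb{P}\{f(X)-\mathbb{E}f(X)>r\}\le e^{-\lambda r+\lambda^2L^2/2}=e^{-r^2/(2L^2)}.$$

The same bound for $-f$ completes equation 2.2. ∎

**Remark.** The dimension disappears because observation 2.2 handles two gaussian vectors while using $c$ only in dimension $n$, the other $n$ coordinates being frozen. Thus $c(L)$ is controlled by the behavior of $c$ at infinity in a fixed dimension. In that regime, the trivial estimate $f(x)\le f(0)+L|x|$ already gives the right leading term. Linear functions show that $c(L)=L^2/2$ and that equation 2.1 cannot be improved.

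**2.4 Relation to Earlier Arguments.** The covariance proof starts from the identity

$$\operatorname{Cov}\big(f(X),g(X)\big)=\int_0^1\mathbb{E}\left\langle\nabla f(X),\nabla g\big(\alpha X+\sqrt{1-\alpha^2}\,Y\big)\right\rangle d\alpha .$$

Once this is granted the rest is short, but the identity has to be established. In Houdré (2024), it is proved for trigonometric polynomials by differentiating a characteristic function in $\alpha$, and then extended by density. One then truncates $f$, takes $g=e^{\lambda f}$, integrates a differential inequality in $\lambda$, and removes the truncation. A general Lipschitz function also requires smoothing or Rademacher's theorem. The semigroup and martingale proofs replace the identity by the heat equation or Itô's formula, with the attendant regularity checks. The other sharp proofs cited in section 1 must first establish a stronger inequality.

Sections 2.1 to 2.3 have no such preliminary result and no approximation of $f$. They use the Lipschitz condition exactly as it is defined. Apart from the inequalities of Jensen and Markov and Fubini's theorem for positive functions, they need only the gaussian integral and orthogonal invariance. This is the sense in which the proof is simpler.

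The individual devices have precedents.

- Rotating two copies by 45 degrees is a classical way to study best constants (Lieb, 1990; Carlen, 1991). The closest precedent for observation 2.2 is Ball's argument for Brascamp–Lieb inequalities (see Barthe, 1998), which freezes one of the new variables, applies the inequality under study in the other, and averages. Mulgund (2026, lemma B.4) is a recent instance of this conditioning step.
- Removing a lower-order loss by amplification is akin to the tensor power trick (see Tao, 2008).
- Repeatedly halving $f$ is how Aida and Stroock (1994) derive exponential integrability from a Poincaré inequality.

The intermediate inequalities are not new either. With $c(L)=L^2/2$, equation 2.3 follows from the Prékopa–Leindler inequality by the method of Maurey (1991), whose corollary 2 is the case $g=-f$. Equation 2.4 is a reverse Hölder inequality usually obtained from the logarithmic Sobolev inequality (see Milman, 2020). What we have not found in the literature is the argument itself: comparison with the even part makes equation 2.3 determine its own sharp constant.

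## 3 Deviations of the Perturbed Cost

**Assumption 1.** There are constants $L,M>0$ such that every $f\in\mathcal{F}$ is $L$-Lipschitz and satisfies $|f(\mathbf{x})-y^i|\le M$ for all $\mathbf{x}$ and $i$.

This covers the setting of Grandvalet et al. (1997), where $|\nabla f|\le L$, $|f|\le M'$, and $M>M'+\max_i|y^i|$. (They print $y^i$ without the absolute value, which is needed when targets may be negative.)

**3.1 Pointwise Control.** Write $\boldsymbol{\eta}^{k,i}=\sqrt t\,\xi^{k,i}$, so that $\xi$ is a standard gaussian vector in $\mathbb{R}^{m\ell d}$, and denote the cost in equation 1.1 by $C_m(f;\xi)$. We have $|u^2-v^2|\le2M|u-v|$ for $u,v\in[-M,M]$. Together with the Cauchy–Schwarz inequality, this gives

$$|C_m(f;\xi)-C_m(f;\zeta)|\le\frac{2LM\sqrt t}{m\ell}\sum_{k,i}|\xi^{k,i}-\zeta^{k,i}|\le K|\xi-\zeta|,\qquad K=2LM\sqrt{\frac{t}{m\ell}}. \tag{3.1}$$

Since $2K^2=8tL^2M^2/(m\ell)$, theorem 2.1 yields the first bound.

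**Observation 3.1.** Under assumption 1, for every $f\in\mathcal{F}$ and $r>0$,

$$\mathbb{P}\{|C_m(f)-C_{NI}(f)|>r\}\le 2e^{-m\ell r^2/(8tL^2M^2)}.$$

**3.2 Global Control.** Let

$$G(\xi)=\sup_{f\in\mathcal{F}}|C_m(f;\xi)-C_{NI}(f)| .$$

Both costs lie in $[0,M^2]$, so $G$ does too. By equation 3.1, $G$ is a supremum of $K$-Lipschitz functions, so it is $K$-Lipschitz. In particular, it is measurable and its mean $E=\mathbb{E}\,G$ is finite. The finiteness of $E$, a separate assumption in Grandvalet et al. (1997), is therefore automatic. The one-sided bound in equation 2.2 now gives their uniform estimate, without its factor 2.

**Observation 3.2.** Under assumption 1, for every $r>0$,

$$\mathbb{P}\Big\{\sup_{f\in\mathcal{F}}|C_m(f)-C_{NI}(f)|>E+r\Big\}\le e^{-m\ell r^2/(8tL^2M^2)}.$$

Finally, let $f^\bullet\in\mathcal{F}$ be chosen as a function of the noise, in such a way that $C_{NI}(f^\bullet)$ is measurable.

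**Observation 3.3.** Under assumption 1, suppose that for every value of the noise, either $C_m(f^\bullet)<\inf_{\mathcal{F}}C_{NI}+\epsilon$ or $C_m(f^\bullet)<\inf_{\mathcal{F}}C_m+\epsilon$. Then

$$\mathbb{E}\,C_{NI}(f^\bullet)<\inf_{\mathcal{F}}C_{NI}+2E+\epsilon,$$

and for every $r>0$,

$$\mathbb{P}\Big\{C_{NI}(f^\bullet)\ge\inf_{\mathcal{F}}C_{NI}+\epsilon+2(E+r)\Big\}\le e^{-m\ell r^2/(8tL^2M^2)}.$$

*Proof.* Since $\inf_{\mathcal{F}}C_m\le\inf_{\mathcal{F}}C_{NI}+G$ and $G\ge0$, either hypothesis implies

$$C_{NI}(f^\bullet)\le C_m(f^\bullet)+G<\inf_{\mathcal{F}}C_{NI}+\epsilon+2G .$$

Taking expectations gives the first claim. The event in the second claim forces $G>E+r$, so observation 3.2 applies. ∎

**Remark.** The first hypothesis is the one in Grandvalet et al. (1997). The second says that $f^\bullet$ approximately minimizes the cost seen during training.

## 4 Conclusion and Perspective

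The gaussian concentration theorem, with its optimal constant and for all Lipschitz functions, follows from a rough estimate and from equation 2.3, read once with $g(x)=f(-x)$ and once with $g=0$. The tail bounds for NI therefore need neither the heat equation nor stochastic calculus, and they apply directly to bounded Lipschitz networks with nondifferentiable activations. As in the original analysis, the size of $E$ is a separate question, which depends on the richness of $\mathcal{F}$.
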